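# A Short Proof of Global and Quadratic Convergence for Flexible Locality and Globality Preserving Projections

Claude

*Autonomous unpublished manuscript*

**Abstract.** Many subspace learning methods minimize a ratio of traces under an orthogonality constraint. For the flexible locality and globality preserving projection (FLGPP), the main theorem of Nie, Cai and Huang says that their algorithm reaches the global optimum at a quadratic rate. The known routes to such a theorem have one of two costs: 1) they differentiate eigenvalues and appeal to Newton's theorem, which requires smoothness that can fail; 2) they rely on the perturbation theory of eigenspaces or of multiple eigenvalues. We give a proof with neither cost. One classical comparison gives global convergence. The quadratic rate then follows from the inequality $\sigma K\preceq K^2$, where $K$ is symmetric and $\sigma$ is its least positive eigenvalue. The resulting bound is explicit, holds from the first iteration, and needs no eigenvalue gap.

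## 1 Introduction

Dimensionality reduction often seeks a projection that keeps neighboring points close and spreads out the data as a whole. This leads to the trace ratio problem, which is usually solved through a sequence of eigenvalue problems [14,6,9]. The iteration is an instance of Dinkelbach's method [2]. Nie *et al.* [10] relaxed the linear embedding constraint and obtained FLGPP. Their main result is that the corresponding iteration is monotone, converges to the global optimum, and is a Newton method with quadratic rate [10, Theorems 1–3].

The rate is the hard part of this result, and the existing approaches to it have two drawbacks. First, the direct ones need extra regularity. The proof in [10] differentiates eigenvalues and eigenvectors, then quotes Newton's theorem without checking its hypotheses. The general theory of Dinkelbach's method gives a quadratic rate when the parametric function is twice continuously differentiable [12,1], but for FLGPP this function can have a corner at its root. For the ordinary trace ratio problem, Zhang *et al.* proved a quadratic rate under an eigenvalue gap [15] and a superlinear rate without it [16]; see also [4]. Second, the tools that can replace such regularity are substantial theorems. One can use Rellich's analytic perturbation theory [8], or the strong semismoothness of eigenvalues [13] together with the nonsmooth Newton theorem [11].

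In this paper we prove the whole result by elementary matrix algebra. For monotonicity, global convergence and the Newton interpretation, we use the comparison argument of Dinkelbach and Schaible [2,12], whose linear bound appears for trace ratios in [15]. We claim no novelty for these few lines, which replace the sign lemma, the fixed point argument and the eigenvector derivatives of [10]. Our contribution is an equally elementary proof of the rate. We write the new error as a quadratic form in the iterate and bound it by a squared residual, which is known exactly. The idea behind this step, that the error of a Rayleigh quotient is of second order in the residual, is classical [7]. We are not aware of an earlier proof of the rate along these lines.

## 2 FLGPP Revisited

### 2.1 Review of the Objective

Let $X\in\mathbb R^{d\times n}$, $\gamma>0$ and $1\le m\le d$. Let $L,L_q\in\mathbb R^{n\times n}$ be symmetric, with $L_q\ne0$ positive semi-definite. The algorithm in [10] also takes $L$ positive semi-definite, which we do not need. We write $\|\cdot\|$ for the Euclidean and spectral norms, and $\preceq$ for the semi-definite order.

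A *pair* $(F,W)$ consists of $F\in\mathbb R^{n\times m}$ and $W\in\mathbb R^{d\times m}$ with $W^TW=I$. Denote

$$a(F,W)=Tr(F^TLF)+\gamma\|X^TW-F\|_F^2,\qquad b(F)=Tr(F^TL_qF).$$

FLGPP is the following problem over pairs with $b(F)>0$:

$$\lambda^*=\min J(F,W),\qquad J(F,W)=\frac{a(F,W)}{b(F)}.\tag{1}$$

As in [10], let $(F^*,W^*)$ be a minimizer, and put $b^*=b(F^*)>0$. In §4.1 we check separately that a minimizer exists.

Define $h(F,W;\lambda)=a(F,W)-\lambda b(F)$, and let $g(\lambda)$ be its infimum over all pairs. Then

$$h(F,W;\lambda^*)\ge0\quad\text{for every pair.}\tag{2}$$

For $b(F)>0$ this is the definition of $\lambda^*$. If $b(F)=0$, then $L_qF=0$, so we apply the first case to $F+\varepsilon F'$ with $b(F')>0$ and let $\varepsilon\to0$. Equality holds at $(F^*,W^*)$, hence $g(\lambda^*)=0$.

### 2.2 Review of the Algorithm

Denote

$$N(\lambda)=(L-\lambda L_q+\gamma I)^{-1},\qquad H(\lambda)=\gamma X(I-\gamma N(\lambda))X^T,$$

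and let $\beta_1(\lambda)\le\dots\le\beta_d(\lambda)$ be the eigenvalues of $H(\lambda)$. Algorithm 1 is the algorithm of [10], with a factor $\gamma$ moved into $H$.

> **Algorithm 1.** The FLGPP iteration [10]
>
> Choose $\lambda_0$ with $N(\lambda_0)$ positive definite and $g(\lambda_0)\le0$. For $t=0,1,\dots$:
>
> 1. Form $N(\lambda_t)$.
> 2. Let the columns of $W_{t+1}$ be any orthonormal eigenvectors of $H(\lambda_t)$ for $\beta_1(\lambda_t),\dots,\beta_m(\lambda_t)$.
> 3. Set $F_{t+1}=\gamma N(\lambda_t)X^TW_{t+1}$ and $b_{t+1}=b(F_{t+1})$.
> 4. Set $\lambda_{t+1}=\lambda_t+Tr(W_{t+1}^TH(\lambda_t)W_{t+1})/b_{t+1}$.

The algorithm is defined only if $b_1>0$, which is tacit in [10] and assumed here. If a later $b_{t+1}$ vanishes, we stop and return $(F_t,W_t)$. Theorem 1 shows that this can happen only when that pair is already optimal.

## 3 Convergence Analysis

Besides the spectral theorem, we use three textbook facts about symmetric matrices [5]:

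- If $0\prec P\preceq Q$, then $Q^{-1}\preceq P^{-1}$.
- If $P\preceq Q$, then the $i$-th smallest eigenvalue of $P$ is at most that of $Q$.
- The minimum of $Tr(W^TPW)$ over $W^TW=I$ is the sum of the $m$ smallest eigenvalues of $P$ (Ky Fan [3]).

### 3.1 Global Convergence

Denote $e_t=\lambda_t-\lambda^*$, $R=\gamma\|N(\lambda_0)\|\,\|X\|_F$ and $B=\|L_q\|R^2$. We first verify that Steps 2 and 3 solve the subproblem for which they were designed in [10].

**Lemma 1.** *Each $\beta_i$ is non-increasing on $(-\infty,\lambda_0]$. For $\lambda\le\lambda_0$, a pair $(F,W)$ given by Steps 2 and 3 at $\lambda$ satisfies $\|F\|_F\le R$, $b(F)\le B$ and*

$$g(\lambda)=h(F,W;\lambda)=\sum_{i=1}^m\beta_i(\lambda).\tag{3}$$

**Proof:** Lowering $\lambda$ increases $L-\lambda L_q+\gamma I$, so it decreases $N(\lambda)$ and increases $H(\lambda)$. This gives the monotonicity of $\beta_i$. It also gives $0\prec N(\lambda)\preceq N(\lambda_0)$, and hence the two bounds. For an arbitrary pair, completing the square yields

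$$h(F,W;\lambda)=Tr(E^TN(\lambda)^{-1}E)+Tr(W^TH(\lambda)W),\qquad E=F-\gamma N(\lambda)X^TW.$$

Step 2 minimizes the second term, and Step 3 makes the non-negative first term zero. □

Thus, when $\lambda_t\le\lambda_0$ and $b_{t+1}>0$, Step 4 says that

$$\lambda_{t+1}=\lambda_t+\frac{g(\lambda_t)}{b_{t+1}}=J(F_{t+1},W_{t+1}).\tag{4}$$

**Theorem 1.** *Every completed iteration satisfies $\lambda^*\le J(F_{t+1},W_{t+1})=\lambda_{t+1}\le\lambda_t$. If $\lambda_t>\lambda^*$, then $b_{t+1}\ge b^*$, so the iteration can be completed.*

**Proof:** Since $g(\lambda_0)\le0$, Eq. (4) gives $\lambda_0\ge\lambda_1\ge\lambda^*$. Suppose $\lambda^*\le\lambda_t\le\lambda_0$. We have $h(F,W;\lambda_t)=h(F,W;\lambda^*)-e_tb(F)$. Evaluate this at its minimizer $(F_{t+1},W_{t+1})$, using Eq. (2), and then at $(F^*,W^*)$. The result is

$$-e_tb_{t+1}\le g(\lambda_t)\le-e_tb^*.\tag{5}$$

Hence $b_{t+1}\ge b^*$ if $e_t>0$. Also $g(\lambda_t)\le0$, so Eq. (4) gives $\lambda^*\le\lambda_{t+1}\le\lambda_t$ and the induction continues. □

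**Theorem 2.** *Algorithm 1 converges to the global optimum, with $e_{t+1}\le(1-b^*/B)\,e_t$. Either some iterate and all later ones are global minimizers of (1), or the iterates form a bounded infinite sequence whose limit points are all global minimizers.*

**Proof:** By Eqs. (4) and (5), $e_{t+1}\le e_t-e_tb^*/b_{t+1}\le(1-b^*/B)\,e_t$. If some $e_t$ is zero, Theorem 1 gives the first alternative. Otherwise the algorithm never stops and $J(F_t,W_t)\to\lambda^*$. The iterates then lie in the compact set of pairs with $\|F\|_F\le R$ and $b(F)\ge b^*$, on which $J$ is continuous. □

Limit points cannot be avoided in this statement, because Step 2 may change the signs of the eigenvectors in every iteration.

**Theorem 3.** *Algorithm 1 is Newton's method for $g(\lambda)=0$. That is, $\lambda_{t+1}$ is the root of a line supporting the graph of $g$ at $\lambda_t$, and $\lambda_{t+1}=\lambda_t-g(\lambda_t)/g'(\lambda_t)$ whenever $g'(\lambda_t)$ exists.*

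**Proof:** The line $\lambda\mapsto h(F_{t+1},W_{t+1};\lambda)$ lies above $g$, meets it at $\lambda_t$, and vanishes at $\lambda_{t+1}$. Its slope $-b_{t+1}$ therefore equals $g'(\lambda_t)$ if this derivative exists. □

### 3.2 Quadratic Convergence Rate

We now treat a column $f$ of $F$ and the matching column $w$ of $W$ as a single vector $z=(f;w)$. Define the symmetric matrix

$$K(\lambda,\beta)=\begin{pmatrix}L-\lambda L_q+\gamma I&-\gamma X^T\\-\gamma X&\gamma XX^T-\beta I\end{pmatrix}.$$

Its quadratic form is $f^T(L-\lambda L_q)f+\gamma\|X^Tw-f\|^2-\beta\|w\|^2$.

Put $K_i=K(\lambda^*,\beta_i(\lambda^*))$ for $i\le m$. These matrices do not depend on $t$. Let $\sigma$ be the least positive number among their eigenvalues. It exists because their upper left block is positive definite. Every eigenvalue $\mu$ of $K_i$ satisfies $\mu\le0$ or $\mu\ge\sigma$, and so $\sigma\mu\le\mu^2$. Therefore

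$$\sigma\,z^TK_iz\le\|K_iz\|^2\quad\text{for all }z.\tag{6}$$

**Theorem 4.** *The convergence is quadratic. Every completed iteration satisfies*

$$e_{t+1}\le\frac{\|L_q\|+b_{t+1}}{\sigma}\,e_t^2\le\frac{\|L_q\|+B}{\sigma}\,e_t^2.$$

**Proof:** Let $z_i=(f_i;w_i)$ consist of the $i$-th columns of $F_{t+1}$ and $W_{t+1}$. Steps 2 and 3 give $K(\lambda_t,\beta_i(\lambda_t))z_i=0$. Indeed, the first block row is Step 3, and the second then reads $H(\lambda_t)w_i=\beta_i(\lambda_t)w_i$. Subtracting this from $K_iz_i$, we get

$$K_iz_i=\begin{pmatrix}e_tL_qf_i\\-\delta_iw_i\end{pmatrix},\qquad\delta_i=\beta_i(\lambda^*)-\beta_i(\lambda_t).\tag{7}$$

By Lemma 1, $\delta_i\ge0$ and $\sum_i\beta_i(\lambda^*)=g(\lambda^*)=0$. Eqs. (3)–(5) thus give

$$\sum_{i=1}^m\delta_i=-g(\lambda_t)\le e_tb_{t+1},\qquad\sum_{i=1}^mz_i^TK_iz_i=h(F_{t+1},W_{t+1};\lambda^*)=e_{t+1}b_{t+1}.$$

Now apply Eq. (6) to each $z_i$ and sum:

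$$\sigma\,e_{t+1}b_{t+1}\le e_t^2\|L_qF_{t+1}\|_F^2+\sum_{i=1}^m\delta_i^2\le e_t^2\|L_q\|\,b_{t+1}+e_t^2b_{t+1}^2.$$

Divide by $\sigma b_{t+1}$. □

Theorems 1–4 contain the full convergence result of [10]. The remaining sections are not needed for its proof.

## 4 Two Further Uses of the Residual Identity

### 4.1 Existence of the Optimal Solution

The feasible set of (1) is not compact, and [10] takes the existence of a minimizer for granted. Eq. (7) supplies one.

**Theorem 5.** *Let $\lambda_0$ be as in Algorithm 1, with $b_1>0$. If $\lambda^*=\inf J$ is finite, as it is when $L\succeq0$, then it is attained.*

**Proof:** Lemma 1 and Eqs. (2), (4) and (7) do not use a minimizer. By Eq. (4), $\lambda^*\le J(F_1,W_1)\le\lambda_0$, so we may assume $\lambda^*<\lambda_0$.

By the bound in Lemma 1, we can let $\lambda\to\lambda^*$ along a sequence in $(\lambda^*,\lambda_0]$ on which the pairs $(F,W)$ of Steps 2 and 3 converge to a pair $(\bar F,\bar W)$. Since $\lambda>\inf J$, we have $h(F,W;\lambda)=g(\lambda)<0$. Passing to the limit and using Eq. (2), we get $h(\bar F,\bar W;\lambda^*)=0=g(\lambda^*)$. It remains to show that $b(\bar F)>0$.

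Suppose instead that $L_q\bar F=0$. Eq. (7) holds with $\lambda$ in place of $\lambda_t$. The $\delta_i$ are non-negative with sum $-g(\lambda)\to0$, so $K_i\bar z_i=0$ in the limit. Hence

$$0=\bar z_i^TK_iz_i=-\delta_i\,\bar w_i^Tw_i.$$

As $\bar w_i^Tw_i\to1$, all $\delta_i$ eventually vanish. Then $g(\lambda)=0$, a contradiction. □

### 4.2 The Ordinary Trace Ratio Problem

Consider minimizing $Tr(W^TSW)/Tr(W^TTW)$ over $W^TW=I$, where $S$ is symmetric, $T\succeq0$ and the denominator never vanishes. The standard iteration [14] consists of Steps 2 and 4, with $H(\lambda)=S-\lambda T$, $b_{t+1}=Tr(W_{t+1}^TTW_{t+1})$ and $\lambda_0\ge\lambda^*$. Eqs. (3)–(5) hold as before.

Take $K_i=H(\lambda^*)-\beta_i(\lambda^*)I$ and $z_i=w_i$, and set $\sigma=1$ if no $K_i$ has a positive eigenvalue. Eq. (7) becomes $K_iw_i=e_tTw_i-\delta_iw_i$. The cross term in its squared norm is non-positive, so $\|K_iw_i\|^2\le e_t^2\|Tw_i\|^2+\delta_i^2$. The proof of Theorem 4 then gives

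$$e_{t+1}\le\frac{\|T\|+Tr(T)}{\sigma}\,e_t^2.$$

Thus the convergence of the objective values without a gap, shown to be superlinear in [16], is quadratic.

## 5 Example

Let $n=d=2$, $m=1$, $\gamma=1$, $X=I$ and $L=L_q=\mathrm{diag}(1,2)$. Then $J\ge1$, with equality when $F=W$, so $\lambda^*=1$. For $e<1/2$,

$$H(1+e)=\mathrm{diag}\Big(\frac{-e}{1-e},\ \frac{-2e}{1-2e}\Big).$$

There is no eigenvalue gap at $\lambda^*$, and the one-sided derivatives of $g$ there are $-1$ and $-2$. So $g$ is not differentiable at its root.

For $0<e_t<1/2$, Algorithm 1 gives $b_{t+1}=2/(1-2e_t)^2$ and $e_{t+1}=2e_t^2$. Here $K_1=\begin{pmatrix}I&-I\\-I&I\end{pmatrix}$ and $\sigma=2$, so the factor $(\|L_q\|+b_{t+1})/\sigma$ tends to $2$. The first bound in Theorem 4 is therefore asymptotically exact in this example.

## 6 Conclusion

We gave a short proof that the FLGPP algorithm is a monotone Newton iteration which converges globally and quadratically. Global convergence comes from the classical comparison (5), and the rate comes from the residual identity (7) and the elementary inequality (6). The proof uses no eigenvalue derivatives, no eigenspace perturbation bounds and no convergence theorem for Newton's method. Repeated eigenvalues need no separate treatment.
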